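# A SHORT PROOF OF THE UNIFORM RATES FOR WAVELET ESTIMATORS OF MULTIVARIATE DENSITY DERIVATIVES UNDER SUMMABLE φ-MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseinioun, Doosti and Niroumand (2011) stated a variance bound and almost sure uniform rates for the linear wavelet estimator of a partial derivative of a bounded density on $R^d$, computed from $\phi$-mixing observations. We prove their theorem directly from the definition of the mixing coefficients, with no covering, blocking, coupling or quoted concentration inequality. The multiresolution analysis is $r$-regular, and the derivative has order at most $r$. We assume that the mixing coefficients are summable and that the level $l$ satisfies $2^{ld}\log n/n\to0$. Both conditions are weaker than the original ones, and the bounds hold on the whole of $R^d$. The rate for the total error follows when the derivative belongs to $L^2$ and to a Besov space $B_{spq}$ with $d/p<s<r$.

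**Keywords and phrases:** density derivative, linear wavelet estimator, uniform mixing, exponential inequality, almost sure rate.

## 1. Introduction

Linear wavelet density estimators go back to Doukhan and León (1990) and Kerkyacharian and Picard (1992). Masry (1997) obtained almost sure rates on compact sets for strongly mixing processes, and Prakasa Rao (2000) treated partial derivatives for independent observations. Theorem 5.1 of Hosseinioun, Doosti and Niroumand (2011), cited below as HDN, carries the latter result over to $\phi$-mixing sequences.

The argument in HDN rewrites the estimator with a kernel, covers a compact set by small cubes and quotes an exponential inequality. Two points in it need more work. The constants of that inequality depend on the size of the summands, which grows with $n$. Also, the last two conclusions concern all of $R^d$, which a finite covering does not reach.

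The closest tools we know for these two points are substantial.

1. Samson (2000) proved a Bernstein inequality under $\sum\phi^{1/2}(m)<\infty$, using coupling and transportation inequalities. Under that condition it implies our Lemma 3.1, up to constants. Wintenberger (2010) treats weaker dependence by blocks and coupling, with a loss when the variance is small. Inequalities of Hoeffding type (Rio (2000), Dedecker and Prieur (2005)) are easier, but here they lose a factor $2^{ld/2}$.

2. For independent observations and the density itself, Giné and Nickl (2009) reached the whole real line by entropy bounds and Talagrand's inequality. They also obtained an exact limit law, which we do not pursue. They observe that bounds on single coefficients suffice for compactly supported densities, and that empirical process methods seem unavoidable otherwise.

We replace both tools by short calculations. For the first, we telescope the exponential of the partial sums. Such telescoping is a known device for dependent variables (Rio (2000), Dedecker and Doukhan (2003)). The step we add is to use $|Y|\le Y+2\mu$, where $Y$ is a nonnegative variable minus its mean $\mu$. This lets the error term be absorbed, and it produces the small factor $\mu$ that the rate requires.

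For the second, we sum $\cosh-1$ over all the coefficients. This is the usual convexity argument for maxima, due to Pisier (see van der Vaart and Wellner (1996), Section 2.2). The infinite sum converges because the factors $\mu$ add up to at most one.

The variance bound falls out of the same lemma. The bias estimate is the standard one, as in Kerkyacharian and Picard (1992) and Masry (1997), and we include its proof.

## 2. Discussion of the Assumptions

Let $X_1,X_2,\dots$ be random vectors in $R^d$ with a common density $f$, and suppose that $F=\|f\|_\infty<\infty$. Stationarity is not needed. Write $N_j^k$ for the $\sigma$-algebra generated by $X_j,\dots,X_k$, and set

$$\phi(m)=\sup_{j\ge1}\ \sup\{|P(H\mid G)-P(H)|:\ G\in N_1^j,\ P(G)>0,\ H\in N_{j+m}^\infty\}.$$

The levels $l=l_n$ are nonrandom nonnegative integers. Our conditions are:

$C_1$: $\Phi=\sum_{m\ge1}\phi(m)<\infty$. We then put $\Lambda=1+2\Phi$.

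$C_2$: $2^{ld}\log n/n\to0$.

HDN assume that $\sum\phi^{1/2}(m)<\infty$, which implies $C_1$ because $\phi\le1$. They assume that $2^{l(d+1+|\beta|)}\log n/n\to0$, where $|\beta|$ is the order of the derivative, and this implies $C_2$. We make no use of their further assumptions that $m\phi(m)$ is bounded, that $l_n\to\infty$ and that the scaling function has compact support.

Mixing enters only through a classical covariance bound (Ibragimov (1962)). If $0\le h\le1$ is measurable, $j<i$, and $U$ is integrable and $N_1^j$-measurable, then

$$|\mathrm{Cov}(U,h(X_i))|\le\phi(i-j)\,E|U|.\tag{2.1}$$

Indeed, for $H=\{h(X_i)>u\}$ the definition gives $|P(H\mid N_1^j)-P(H)|\le\phi(i-j)$ a.s. Hence $|\mathrm{Cov}(U,1_H)|\le\phi(i-j)E|U|$, and we integrate over $u\in[0,1]$.

## 3. Preliminaries

Let $(V_j)$ be a multiresolution analysis of $L^2(R^d)$ with a real scaling function $\varphi$. Thus the spaces $V_j$ increase, their union is dense, and the functions $\varphi_{j,k}(x)=2^{jd/2}\varphi(2^jx-k)$, $k\in Z^d$, form an orthonormal basis of $V_j$. Let $P_j$ be the orthogonal projection onto $V_j$.

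**Definition 3.1.** The analysis is *$r$-regular* if $\varphi\in C^r$ and each derivative of $\varphi$ of order $0,\dots,r$ is $O((1+\|x\|)^{-m})$ for every $m$.

We assume this throughout and fix a multi-index $\beta$ with $|\beta|\le r$. Then

$$K=\sup_x\sum_{k\in Z^d}\big(|\varphi(x-k)|+|(D^\beta\varphi)(x-k)|\big)<\infty.\tag{3.1}$$

Both $\varphi$ and $D^\beta\varphi$ are bounded by $K$. Integrating the sum over the unit cube bounds their $L^1$ norms by $K$. Hence all their $L^p$ norms are at most $K$.

The estimator of $g=D^\beta f$ is

$$\hat g_n(x)=\sum_{k\in Z^d}\hat a_{lk}\varphi_{l,k}(x),\qquad \hat a_{lk}=\frac{(-1)^{|\beta|}}{n}\sum_{i=1}^n(D^\beta\varphi_{l,k})(X_i).\tag{3.2}$$

A series of this form with bounded coefficients converges absolutely and locally uniformly. In particular, expectations can be taken term by term, and we may identify each element of $V_j$ with its continuous expansion.

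### The exponential inequality

For a bounded measurable function $h$, write $S_n(h)=\sum_{i=1}^n\big(h(X_i)-Eh(X_i)\big)$.

**Lemma 3.1.** *Assume $C_1$. Let $|h|\le1$ and $\mu=E|h(X_1)|$. Then, for all $n$,*

$$Ee^{tS_n(h)}\le\exp(8\Lambda n\mu t^2)\qquad\text{whenever } |t|\le\frac1{4\Lambda}.$$

*Proof.* Suppose first that $0\le h\le1$, and allow $|t|\le1/(2\Lambda)$. Put

$$Y_i=h(X_i)-\mu,\qquad W_i=e^{tS_i(h)},\qquad W_0=1,\qquad \Delta_i=W_i-W_{i-1}.$$

We have $|Y_i|\le1$, and $|e^u-1-u|\le u^2$ for $|u|\le1$. Therefore

$$\Delta_i\le W_{i-1}(tY_i+t^2|Y_i|),\qquad|\Delta_i|\le2|t|\,W_{i-1}|Y_i|.\tag{3.3}$$

Consider the three finite sums

$$A=\sum_{i=1}^nE(W_{i-1}Y_i),\qquad B=\sum_{i=1}^nE(W_{i-1}|Y_i|),\qquad M=\sum_{i=1}^nEW_{i-1}.$$

Since $W_{i-1}=1+\sum_{j<i}\Delta_j$ and $EY_i=0$, (2.1) and (3.3) give

$$|A|=\Big|\sum_{1\le j<i\le n}E(\Delta_jY_i)\Big|\le\Phi\sum_{j=1}^nE|\Delta_j|\le2\Phi|t|B\le \frac B2.\tag{3.4}$$

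On the other hand, $|Y_i|\le h(X_i)+\mu=Y_i+2\mu$, so $B\le A+2\mu M$. With (3.4) this yields $B\le4\mu M$. Now sum the first inequality of (3.3) and use (3.4) again:

$$EW_n-1\le tA+t^2B\le\Lambda t^2B\le c\sum_{i=0}^{n-1}EW_i,\qquad c=4\Lambda\mu t^2.$$

This holds for every $n$, so induction gives $EW_n\le(1+c)^n\le\exp(4\Lambda n\mu t^2)$.

For general $h=h^+-h^-$ and $|t|\le 1/(4\Lambda)$, the Cauchy–Schwarz inequality gives

$$Ee^{tS_n(h)}\le\big(Ee^{2tS_n(h^+)}\,Ee^{-2tS_n(h^-)}\big)^{1/2}\le\exp(8\Lambda n\mu t^2).\qquad\square$$

We apply the lemma to the functions $h_k(x)=K^{-1}(D^\beta\varphi)(2^lx-k)$. By (3.1), $\sum_k|h_k|\le1$ and $\|h_k\|_1\le2^{-ld}$. The numbers $\mu_k=E|h_k(X_1)|$ therefore satisfy

$$\sum_k\mu_k\le1,\qquad\mu_k\le F2^{-ld}.\tag{3.5}$$

By (3.2),

$$\hat g_n(x)-E\hat g_n(x)=\frac{(-1)^{|\beta|}K\,2^{l(d+|\beta|)}}{n}\sum_kS_n(h_k)\,\varphi(2^lx-k).\tag{3.6}$$

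### The variance

The two sides of the inequality in Lemma 3.1 agree to first order at $t=0$. Comparing their second derivatives there gives $ES_n(h_k)^2\le16\Lambda n\mu_k$. Minkowski's inequality in (3.6), together with (3.1) and (3.5), then gives

$$\sup_{x\in R^d}\mathrm{Var}\,\hat g_n(x)\le16\Lambda FK^4\,\frac{2^{l(d+2|\beta|)}}{n}.\tag{3.7}$$

### The uniform deviation

Let $Z_n=\sup_k|S_n(h_k)|$ and $t=(2^{ld}\log n/n)^{1/2}$. Under $C_2$ we have $0<t\le1/(4\Lambda)$ for all large $n$, and then also $8\Lambda t^2\le1$. By (3.5), $n\mu_kt^2\le F\log n$. Lemma 3.1 at $\pm t$ and the inequality $e^u-1\le ue^u$ give

$$\begin{aligned}
E\cosh(tZ_n)-1&\le\sum_kE\big[\cosh(tS_n(h_k))-1\big]\le\sum_k\big(e^{8\Lambda n\mu_kt^2}-1\big)\\
&\le8\Lambda nt^2\,n^{8\Lambda F}\sum_k\mu_k\le n^a,
\end{aligned}$$

where $a=1+8\Lambda F$. Thus $Ee^{tZ_n}\le4n^a$, and Markov's inequality gives

$$P\big(tZ_n>(a+2)\log n\big)\le4n^{-2}.$$

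By the Borel–Cantelli lemma, (3.6) and (3.1), almost surely for all large $n$,

$$\sup_{x\in R^d}|\hat g_n(x)-E\hat g_n(x)|\le\frac{K^22^{l(d+|\beta|)}}{n}Z_n\le(a+2)K^2\Big(\frac{2^{l(d+2|\beta|)}\log n}{n}\Big)^{1/2}.\tag{3.8}$$

### The bias

Suppose that $g=D^\beta f$ exists as a weak derivative and lies in $L^2$. This covers classical derivatives in $L^2$ (see Remark 4.2). Since $f\in L^2$ and $\varphi_{l,k}$ lies in the Sobolev space $H^r$, integration by parts gives $E\hat a_{lk}=\langle g,\varphi_{l,k}\rangle$. Hence $E\hat g_n=P_lg$.

As in HDN, for $0<s<r$ and $1\le p,q\le\infty$ we describe the Besov space $B_{spq}$ by the finiteness of the norm

$$J=J_{spq}(g)=\|P_0g\|_p+\big\|\big(2^{js}\|P_{j+1}g-P_jg\|_p\big)_{j\ge0}\big\|_{\ell^q}.$$

This agrees with the classical definition (Meyer (1992), Chapter 2).

Let $g\in B_{spq}$ with $s>d/p$, and put $v_j=P_{j+1}g-P_jg\in V_{j+1}$. Hölder's inequality gives

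$$|\langle v_j,\varphi_{j+1,k}\rangle|\le K2^{(j+1)d(1/p-1/2)}\|v_j\|_p.$$

Expanding $v_j$ in the basis of $V_{j+1}$ and using (3.1), we obtain

$$\sup_x|v_j(x)|\le K^22^{(j+1)d/p}\|v_j\|_p\le2^dK^2J\,2^{-j(s-d/p)}.$$

So $P_jg$ converges uniformly. It also converges to $g$ in $L^2$, so the uniform limit is the continuous version of $g$, which we use from now on. Summing over $j\ge l$ gives

$$\sup_{x\in R^d}|E\hat g_n(x)-g(x)|\le\frac{2^dK^2J}{1-2^{-(s-d/p)}}\;2^{-l(s-d/p)}.\tag{3.9}$$

## 4. Main Results

**Theorem 4.1.** *Let $X_1,X_2,\dots$ have a common bounded density $f$ on $R^d$, and assume $C_1$ and $C_2$. Let $\hat g_n$ be the estimator (3.2), built from an $r$-regular multiresolution analysis, with $|\beta|\le r$. Put*

$$\varepsilon_n=\Big(\frac{2^{l(d+2|\beta|)}\log n}{n}\Big)^{1/2}.$$

(i) *There is a constant $C$, independent of $n$ and $l$, such that*

$$\sup_{x\in R^d}\mathrm{Var}\,\hat g_n(x)\le C\,\frac{2^{l(d+2|\beta|)}}{n}.$$

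(ii) *On $R^d$, and hence on every compact set,*

$$\sup_{x}|\hat g_n(x)-E\hat g_n(x)|=O(\varepsilon_n)\quad a.s.$$

(iii) *If $D^\beta f\in L^2\cap B_{spq}$, where $1\le p,q\le\infty$ and $d/p<s<r$, then*

$$\sup_{x\in R^d}|\hat g_n(x)-D^\beta f(x)|=O(\varepsilon_n)+O\big(2^{-(s-d/p)l}\big)\quad a.s.$$

(iv) *If $D^\beta f\in L^2\cap B_{s\infty\infty}$, where $0<s<r$, then*

$$\sup_{x\in R^d}|\hat g_n(x)-D^\beta f(x)|=O(\varepsilon_n)+O\big(2^{-sl}\big)\quad a.s.$$

*Proof.* Part (i) is (3.7), and part (ii) is (3.8). Adding (3.8) and (3.9) gives (iii), and (iv) is the case $p=q=\infty$. $\square$

**Remark 4.1.** By the comparison in Section 2, Theorem 4.1 contains Theorem 5.1 of HDN. We read the misprints in that statement as follows.

- In exponents, $\beta$ means $|\beta|$. The factor printed as $2^{l(d)+2\beta}$ is $2^{l(d+2|\beta|)}$, as in their variance bound, and a bare $\log$ is $\log n$.
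- The hypothesis "$D\in B_{spq}$" means $D^\beta f\in B_{spq}$.
- Their last two displays are printed with centring at $E\hat g_n$, although they include a bias term. In that form they follow from (ii). Parts (iii) and (iv) give the intended form, centred at $D^\beta f$.

**Remark 4.2.** For $f\in C^{|\beta|}$, the classical derivative is the continuous version of the weak one. No continuity assumption is actually needed for this identification. Suppose that the partial derivatives of $f$ up to order $r\ge1$ merely exist everywhere, and that $g=\partial_{i_m}\cdots\partial_{i_1}f\in L^2$.

An everywhere differentiable function on an interval, with integrable derivative, is an indefinite integral of that derivative (Rudin (1987), Theorem 7.21). Apply this on almost every coordinate line, one derivative at a time, starting with $\partial_{i_m}$. It follows that the iterated difference quotient of $f$ with steps $\delta_1,\dots,\delta_m$ equals

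$$\int_{[0,1]^m}g\Big(x+\sum_ju_j\delta_je_{i_j}\Big)\,du\qquad\text{for almost every }x.$$

Letting the steps tend to zero against a test function shows that $g$ is the weak derivative.

If moreover $g=\tilde g$ a.e. with $\tilde g$ continuous, the same identity holds a.e. with $\tilde g$ in place of $g$. Both sides are then continuous in each coordinate of $x$ separately, so they agree everywhere, by Fubini's theorem and induction on $d$. Letting $\delta_1,\dots,\delta_m\to0$ in turn gives $g=\tilde g$ everywhere. Thus (iii) and (iv) hold for the pointwise derivative as well.

## References

[1] Dedecker, J. and Doukhan, P., *A new covariance inequality and applications*, Stochastic Process. Appl., 106 (2003), 63-80.

[2] Dedecker, J. and Prieur, C., *New dependence coefficients. Examples and applications to statistics*, Probab. Theory Related Fields, 132 (2005), 203-236.

[3] Doukhan, P. and León, J.R., *Déviation quadratique d'estimateurs de densité par projections orthogonales*, C.R. Acad. Sci. Paris, Série I, 310 (1990), 425-430.

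[4] Giné, E. and Nickl, R., *Uniform limit theorems for wavelet density estimators*, Ann. Probab., 37 (2009), 1605-1646.

[5] Hosseinioun, N., Doosti, H. and Niroumand, H.A., *Nonparametric estimation of a multivariate probability density for mixing sequences by the method of wavelets*, Ital. J. Pure Appl. Math., 28 (2011).

[6] Ibragimov, I.A., *Some limit theorems for stationary processes*, Theory Probab. Appl., 7 (1962), 349-382.

[7] Kerkyacharian, G. and Picard, D., *Density estimation in Besov spaces*, Statist. Probab. Lett., 13 (1992), 15-24.

[8] Masry, E., *Multivariate probability density estimation by wavelet methods: strong consistency and rates for stationary time series*, Stochastic Process. Appl., 67 (1997), 177-193.

[9] Meyer, Y., *Wavelets and Operators*, Cambridge Univ. Press, Cambridge, 1992.

[10] Prakasa Rao, B.L.S., *Nonparametric estimation of partial derivatives of a multivariate probability density by the method of wavelets*, in Asymptotics in Statistics and Probability (Ed. M.L. Puri), VSP, 2000, 321-330.

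[11] Rio, E., *Théorie asymptotique des processus aléatoires faiblement dépendants*, Springer, Berlin, 2000.

[12] Rudin, W., *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York, 1987.

[13] Samson, P.-M., *Concentration of measure inequalities for Markov chains and Φ-mixing processes*, Ann. Probab., 28 (2000), 416-461.

[14] van der Vaart, A.W. and Wellner, J.A., *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[15] Wintenberger, O., *Deviation inequalities for sums of weakly dependent time series*, Electron. Commun. Probab., 15 (2010), 489-503.
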